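# Linear or Exponential: A Domain-Shift Threshold for Repeated Distillation in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether knowledge accumulates when students go on to become teachers. We work in under-parameterized Gaussian linear regression, with a lineage of models descending from one imperfect source model. Each student has fresh data from its own target domain. It distills from $d$ teachers whose only common ancestor is the source model, using the real imitation parameters that minimize its own expected risk. The target domains share a regression vector, and their covariances fluctuate independently at scale $d^{-1/2}$. We assume that two statistics of this fluctuation asymptotically match, through fourth moments, independent Gaussians with variances $a$ and $b$.

We prove a threshold at $(2+a)(1+b)=9/4$, valid on either side for all large enough $d$ and arbitrarily many generations. Below it, the gain over the student-only baseline grows *linearly* with the generation, although the lineage consumes exponentially much data. Above it, the gain grows *exponentially*, by a factor close to $2+b$ per generation. With nonnegative imitation parameters, the gain is at most polynomial. For a finite population with proportional covariances, we also find the exact optimal growth rate over all uniformly connected teacher assignments.

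## 1. Introduction

A distilled model is rarely the end of a training pipeline. One source model is adapted to many domains, the adapted models serve as teachers, and their students teach in turn. Every step adds new labels, so one may hope that late models inherit the information in all earlier datasets.

Knowledge distillation (KD) (Hinton et al., 2015) with $d$ teachers uses the per-sample objective

$$\mathcal L(\boldsymbol\xi)=\sum_{i=1}^d\xi_i\,(y^{\mathsf t}_i-y^{\mathsf s})^2+\Big(1-\sum_{i=1}^d\xi_i\Big)(y-y^{\mathsf s})^2, \tag{1}$$

where $y$ is the label, $y_i^{\mathsf t}$ and $y^{\mathsf s}$ are the teacher and student predictions, and the $\xi_i$ are imitation parameters.

Recently, Li, Han, Yang and Tong (2026) computed the risk of one step of cross-domain KD in linear regression and proposed the multi-teacher form (1). They made two surprising observations. The best imitation parameter can be negative, which they call anti-learning against the teacher, and covariate shift can make a teacher more useful. In their regime these effects change the risk by constant factors.

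We show that when distillation is repeated, the same two effects decide between linear and exponential progress. Proofs are in the appendix. Our contributions are the following.

- **A threshold for domain shift.** For tree-shaped lineages with many teachers per student, oracle tuning and weak covariate shift (Assumptions 2.1–2.2), we locate the transition from linear to exponential growth. We also identify the large-$d$ rate on both sides (Theorem 3.2). If the domains differ only in input scale, the gain after $t$ generations jumps from less than about $3t$ to about $2^t$.

- **Necessity of anti-learning.** With nonnegative imitation parameters, the gain is at most polynomial in $t$. This holds for any bounded covariate shift once $d$ exceeds an explicit constant (Theorem 4.1).

- **An exact limit for finite populations.** With $K$ domains of proportional covariance and uniformly connected teacher assignments, the best growth rate is determined by the gap between the arithmetic and harmonic means of the domain scales (Theorem 5.1). Without shift, the $K$ new datasets of a generation are worth fewer than two in the long run.

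### 1.1. Related Works

**Theory of KD.** Ildiz et al. (2025) and Li et al. (2026) treat one step across domains. Unconstrained or repeated self-distillation on one dataset is studied by Das and Sanghavi (2023), Pareek et al. (2024), Dang et al. (2026) and Lecoiu et al. (2026). Model collapse (Shumailov et al., 2024) concerns deterioration under training on generated data. Here each student can do at least as well as its teachers, and the issue is the speed of improvement. Kearns et al. (2026) and Pal (2026) study networks of regressors that see different features and pass on predictions.

**Social learning.** The closest results come from economics. Eyster and Rabin (2014) showed that rational agents anti-imitate in order to cancel a shared influence. Dasaratha and He (2026) proved that symmetric generation networks with identically distributed signals aggregate fewer than two signals per generation. They observed the same bound numerically in random networks. The slope 2 in our no-shift case is their phenomenon, and Theorem 5.1 replaces their symmetry assumption by connectivity.

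Dasaratha, Golub and Hak (2023) showed that diverse signals and anti-imitation permit nearly optimal tracking of a changing state as neighborhoods grow. The idea that diversity removes confounding is theirs. To our knowledge, the self-amplification of diversity, the threshold and the exponential rate are new.

**Recursions on trees.** Our control of rare ancestors is inspired by the exponential-moment analysis of the recursions of Collet et al. (1984) and Derrida and Retaux (2014). We use none of their theorems.

### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{tr}\mathbf A=M^{-1}\operatorname{Tr}\mathbf A$ for $M\times M$ matrices. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ and are **uniform in the generation $t$**.

## 2. Preliminaries

### 2.1. Problem setup

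Each student $v$ has a target domain with covariance $\boldsymbol\Sigma_v\succ0$ and data $\mathbf y_v=\mathbf X_v^{\mathsf T}\boldsymbol\beta+\boldsymbol\varepsilon_v$, where $\mathbf X_v\in\mathbb R^{M\times N}$.

**Assumption 2.1.** We have $N\ge M+2$. Given the covariances, all designs and noises are independent. The columns of $\mathbf X_v$ are i.i.d. $\mathcal N(0,\boldsymbol\Sigma_v)$, and the noise entries are i.i.d. with mean zero and variance $\sigma^2>0$.

**Source Model:** The source model is any fixed vector $\boldsymbol\beta_0\ne\boldsymbol\beta$. It may have been trained by any method, under any covariate or model shift.

**Student Models:** A student of generation 1 has the source model as its only teacher. A student of generation $t+1$ has $d$ teachers of generation $t$, whose lineages are disjoint apart from the source model. This tree is the large-population limit of choosing teachers at random. For every $\boldsymbol\xi\in\mathbb R^d$, minimizing (1) on the student's data gives

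$$\boldsymbol\beta_v=\sum_i\xi_i\boldsymbol\beta_i+\Big(1-\sum_i\xi_i\Big)\boldsymbol\beta_v^{\mathsf{OLS}},\qquad \boldsymbol\beta_v^{\mathsf{OLS}}=(\mathbf X_v\mathbf X_v^{\mathsf T})^{-1}\mathbf X_v\mathbf y_v. \tag{2}$$

The student chooses $\boldsymbol\xi$ to minimize its excess risk

$$\mathbf{ER}_v=\mathbb E\big[\|\boldsymbol\Sigma_v^{1/2}(\boldsymbol\beta_v-\boldsymbol\beta)\|^2\,\big|\,\text{covariances}\big].$$

This is an oracle choice, like the optimal imitation parameter of Li et al. (2026). On every domain the student-only risk is $\mathbf{ER}_0=\sigma^2M/(N-M-1)$. The **gain** of a student $v$ of generation $t$ is

$$P_t=\mathbf{ER}_0/\mathbf{ER}_v .$$

Fix a central covariance $\boldsymbol\Sigma\succ0$. Let $\mathbf e$ be the unit vector along $\boldsymbol\Sigma^{1/2}(\boldsymbol\beta_0-\boldsymbol\beta)$, and put $P_0=\mathbf{ER}_0/\|\boldsymbol\Sigma^{1/2}(\boldsymbol\beta_0-\boldsymbol\beta)\|^2$. We consider a sequence of problems indexed by $d$, with $P_0$ fixed. All other parameters, including $M$ and $N$, may depend on $d$.

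**Assumption 2.2.** We have $\boldsymbol\Sigma_v=\boldsymbol\Sigma^{1/2}(\mathbf I+\boldsymbol\Delta_v/\sqrt d)\boldsymbol\Sigma^{1/2}$, where the $\boldsymbol\Delta_v$ are i.i.d. symmetric matrices such that:

(a) $\|\boldsymbol\Delta_v\|\le\log d$.

(b) The mixed moments of order at most four of

$$\zeta_v=\operatorname{tr}\boldsymbol\Delta_v,\qquad \eta_v=\mathbf e^{\mathsf T}\boldsymbol\Delta_v\mathbf e-\operatorname{tr}\boldsymbol\Delta_v$$

converge to those of independent $\mathcal N(0,a)$ and $\mathcal N(0,b)$ variables, for some $a,b\ge0$.

Thus $a$ measures shift in overall scale, and $b$ measures shift in shape along the error of the source model. The covariances need not commute. For example, fix $M$, let $\mathbf G$ have i.i.d. $\mathcal N(0,\varsigma^2)$ entries, and take $\boldsymbol\Delta_v$ distributed as $(\mathbf G+\mathbf G^{\mathsf T})/2$ conditioned on (a). Then $a=\varsigma^2/M$ and $b=\varsigma^2(1-1/M)$.

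### 2.2. A scalar recursion

The results are governed by the map

$$f(s)=(2+b)s-3+\frac{2+a}{s},\qquad s\ge1. \tag{3}$$

If $(2+a)(1+b)>9/4$, then $f$ has no fixed point and we call the shift *supercritical*. If $(2+a)(1+b)<9/4$, we call it *subcritical*. The smaller fixed point is then

$$s_*=\frac{3-\sqrt{9-4(2+a)(1+b)}}{2(1+b)}\in[1,3/2).$$

## 3. Theoretical Analysis

### 3.1. A fixed number of generations

**Theorem 3.1.** *Suppose Assumptions 2.1–2.2 hold. Set $\bar s_1=1$, $\bar q_1=P_0$ and*

$$\bar s_{t+1}=f(\bar s_t),\qquad \bar q_{t+1}=(\bar q_t+\bar s_t)^2/\bar q_t .$$

*For each fixed $t$, $P_t\to\bar q_t+\bar s_t$ in probability as $d\to\infty$.*

### 3.2. Long lineages

Our main result keeps the number of teachers fixed and allows any number of generations.

**Theorem 3.2.** *Suppose Assumptions 2.1–2.2 hold and $(2+a)(1+b)\neq9/4$. For every $\epsilon>0$ there are $d_0,t_0$ such that, for each $d\ge d_0$ and each $t\ge t_0$, the following holds with probability at least $1-\exp(-d^{1/25})$ over the domains.*

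*(1) If the shift is subcritical, then $(2s_*-\epsilon)\,t\le P_t\le(2s_*+\epsilon)\,t$.*

*(2) If the shift is supercritical, then $(2+b-\epsilon)^t\le P_t\le(2+b+\epsilon)^t$, provided $\epsilon<1$.*

This does not follow from Theorem 3.1. For fixed $d$, a long lineage contains extremely atypical models, and the chance of descending from one of them can grow by a factor $d$ per generation. The proof shows that their influence fades faster than it spreads.

The quantity $\sqrt{(a+b)/d}$ is, to leading order, the coefficient of variation of the source model's excess risk across target domains. Since $2+a+b\le(2+a)(1+b)$, and $(2+a)(1+b)\le2+2(a+b)$ for $b\le1$, we obtain the following.

**Corollary 3.3.** *Under Assumptions 2.1–2.2, the exponential conclusion of Theorem 3.2 holds if $a+b>1/4$, and the linear conclusion holds if $a+b<1/8$. For pure scale shift ($b=0$) the threshold is $a=1/4$, with limiting slope $3-\sqrt{1-4a}$ below it and limiting growth factor $2$ above it. For pure shape shift ($a=0$) the threshold is $b=1/8$.*

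A lineage of depth $t$ contains $n\approx d^{t-1}$ datasets. The excess risk therefore decays like $1/\log n$ below the threshold and like a power of $n$ above it. Even the latter is slower than the rate $1/n$ obtained by averaging all the OLS estimators.

*Remark* 3.4. Here is the intuition. All teachers carry some of the source model's error, and averaging cannot remove it. Teachers from different domains carry different amounts, so a signed combination can cancel part of it. The contrast available to a student is a sample variance over its teachers, and this varies from student to student. That variation gives the next generation more contrast to use. Above the threshold, the feedback sustains itself. The 2 in the growth factor is the variance of a squared standard Gaussian.

## 4. Necessity of anti-learning

The next result needs neither random nor weak shift.

**Theorem 4.1.** *Suppose Assumption 2.1 holds, the lineage is the tree of Section 2.1, and $\kappa^{-1}\boldsymbol\Sigma\preceq\boldsymbol\Sigma_v\preceq\kappa\boldsymbol\Sigma$ for all $v$, where $\kappa^4<d$. If each student minimizes its risk subject to $\xi_i\ge0$ for all $i$, then for every choice of covariances,*

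$$\limsup_{t\to\infty}\frac{\log P_t}{\log t}\le\frac{\kappa^2}{1-\kappa^4/d}.$$

Under Assumption 2.2 the right-hand side is $1+o(1)$. In that setting, exponential growth needs both sufficient domain shift and negative imitation parameters.

## 5. Extension: finite populations

Now let there be $K\ge2$ domains, with $\boldsymbol\Sigma_k=\tau_k\boldsymbol\Sigma$ for arbitrary $\tau_k>0$. In each generation, every domain trains one student on fresh data with optimal real imitation parameters. Generation 1 learns from the source model. A later student uses any nonempty subset of the previous generation, so lineages overlap. Call the assignment *uniformly connected* if, for some $r$, every model of each generation $t$ is an ancestor of every model of generation $t+r$. Let $P_{t,k}$ be the gain on domain $k$.

**Theorem 5.1.** *Under Assumption 2.1, every uniformly connected assignment satisfies, as $t\to\infty$,*

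$$\tau_kP_{t,k}\le\Gamma t+O(\sqrt t),\qquad \Gamma=\sum_j\tau_j-\frac{(K-1)^2}{\sum_j\tau_j^{-1}}.$$

*Equality holds when every student uses all $K$ teachers.*

In terms of the arithmetic and harmonic means of the $\tau_j$,

$$\Gamma=K(\mathrm{AM}-\mathrm{HM})+(2-1/K)\,\mathrm{HM}.$$

The best combination of all the OLS estimators has rate $K\cdot\mathrm{AM}$. So without shift, less than a fraction $2/K$ of the available information is retained. With shift and access to all teachers, the fraction is at least $1-\mathrm{HM}/\mathrm{AM}$.

## 6. Conclusion

In the model studied here, covariate shift and anti-learning determine whether repeated distillation makes linear or exponential progress. The analysis assumes oracle tuning, $N\ge M+2$, and a regression vector common to the target domains. The value of $d_0$ given by the proof is very large. Small $d$, the critical case, and imitation parameters estimated from data remain open.

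# A. Proofs

## A.1. Basic Tools

Put $\mathbf S_v=\boldsymbol\Sigma^{-1/2}\boldsymbol\Sigma_v\boldsymbol\Sigma^{-1/2}$, $\tau_v=\mathbf e^{\mathsf T}\mathbf S_v\mathbf e$ and $\rho_v=\operatorname{tr}\mathbf S_v^{-1}$. By (2), every model equals $c_0\boldsymbol\beta_0+\sum_uc_u\boldsymbol\beta_u^{\mathsf{OLS}}$, where $u$ runs over students. The coefficients sum to one and depend only on the covariances. For any finitely supported $\mathbf c$, define

$$m(\mathbf c)=c_0+\sum_uc_u,\qquad \ell(\mathbf c)=\frac{c_0}{\sqrt{P_0}},$$

$$Y(\mathbf c)=\sum_u\rho_uc_u^2,\qquad T_v(\mathbf c)=\frac1{\tau_v}\sum_u\operatorname{tr}(\mathbf S_v\mathbf S_u^{-1})\,c_u^2 .$$

Given the covariances, the OLS errors are independent and centered. By the inverse Wishart mean, their covariances are $\sigma^2\boldsymbol\Sigma_u^{-1}/(N-M-1)$. Hence a combination with $m(\mathbf c)=1$ has excess risk $\tau_v\mathbf{ER}_0\,Q_v(\mathbf c)$ on domain $v$, where $Q_v=\ell^2+T_v$.

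Student $v$ minimizes $Q_v$ subject to $m=1$, over the span of its teachers' vectors and the coordinate vector $\mathbf 1_v$. Let $\mathbf c_v$ maximize $2m-Q_v$ over this span, and attach to $v$ the numbers

$$p=m(\mathbf c_v),\qquad \ell=\ell(\mathbf c_v),\qquad H=T_v(\mathbf c_v),\qquad Y=Y(\mathbf c_v).$$

By homogeneity, $p=\ell^2+H$, the student's coefficient vector is $\mathbf c_v/p$, and **its gain is $p/\tau_v$**.

**Lemma A.1.** *In generation 1, $\ell=\sqrt{P_0}$ and $H=\tau_v$. For a later student $v$ in the tree, mark its numbers by primes and those of its teachers by $i$. Write $\tau=\tau_v$, $\rho=\rho_v$, $\widetilde Y_i=T_v(\mathbf c_i)$ and $w_i=(p_i-\ell'\ell_i)/\widetilde Y_i$. Then*

$$\ell'=\sum_iw_i\ell_i>0,\qquad p'=\tau+\sum_iw_ip_i,$$

$$H'=\tau+\sum_iw_i^2\widetilde Y_i,\qquad Y'=\rho\tau^2+\sum_iw_i^2Y_i .$$

**Proof:** In generation 1, $\mathbf c_v=P_0\mathbf 1_0+\tau_v\mathbf 1_v$. Later, the $\mathbf c_i$ have disjoint supports outside coordinate 0. At $x\mathbf 1_v+\sum_i w_i\mathbf c_i$, the objective therefore equals

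$$2x-x^2/\tau+2\sum_iw_ip_i-\Big(\sum_iw_i\ell_i\Big)^2-\sum_iw_i^2\widetilde Y_i .$$

The first-order conditions give $x=\tau$ and the stated $w_i$. They also give $\ell'(1+\sum_i\ell_i^2/\widetilde Y_i)=\sum_ip_i\ell_i/\widetilde Y_i$, so $\ell'>0$ by induction. ∎

Under Assumption 2.2, both $\mathbf S_v-\mathbf I$ and $\mathbf S_u^{-1}-\mathbf I$ have norm $O(\log d/\sqrt d)$. Thus $\operatorname{tr}(\mathbf S_v\mathbf S_u^{-1})=\rho_u\operatorname{tr}\mathbf S_v+O(\log^2d/d)$. Uniformly in $\mathbf c$, it follows that

$$\tau_v=1+\frac{\zeta_v+\eta_v}{\sqrt d},\qquad \rho_v=1+o(1),\qquad Y(\mathbf c)=\Big(1+\frac{\eta_v}{\sqrt d}+O\Big(\frac{\log^2d}{d}\Big)\Big)T_v(\mathbf c). \tag{4}$$

**Lemma A.2.** *Let a finite or infinite sequence satisfy $s_1=1$, $s_t\ge1$ and $s_{t+1}=f(s_t)+o(s_t)$. For each small $\epsilon>0$ there is $T_0$, independent of $d$, such that the following holds for large $d$.*

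*(1) In the subcritical case, $s_t\le2$ for all $t$, and $|s_t-s_*|\le\epsilon$ for $t\ge T_0$.*

*(2) In the supercritical case, $s_{t+1}\ge(1+c)s_t$ for all $t$, and $|s_{t+1}/s_t-(2+b)|\le\epsilon$ for $t\ge T_0$.*

**Proof:** Let $q(s)=s(f(s)-s)=(1+b)s^2-3s+2+a$.

(1) Here $a<1/4$ and $b<1/8$. The function $q$ is convex, with $q(1)=a+b$ and $-1\le q'(1)<0$. Hence $s_*\ge1+a+b=f(1)$. The function $f$ is also convex, and $-1<b-a=f'(1)\le f'(s_*)<1$. For small $\epsilon$, therefore:

- $f<s_*+\epsilon$ on $[1,s_*+\epsilon]$;
- $f(s)-s$ is bounded below by a positive constant on $[1,s_*-\epsilon]$;
- $|f(s)-s_*|<\epsilon$ whenever $|s-s_*|\le\epsilon$.

These strict inequalities survive an $o(1)$ perturbation and give the claim.

(2) The ratio $f(s)/s=1+q(s)/s^2$ exceeds 1 on $[1,\infty)$ and tends to $2+b$. It is thus bounded away from 1, so $s_t$ grows geometrically and the claim follows. ∎

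## A.2. Proof of Theorems 3.1 and 3.2

All probabilities in this section are over the covariances. The lineages of a student's teachers are i.i.d. and independent of the student's own domain.

### Step 1: Reference sequences and the induction hypothesis

Let $\delta=d^{-0.45}$, $\lambda_1=\sqrt{P_0}$ and $s_1=1$. Given deterministic $\lambda_t,s_t$, call a model of generation $t$ *regular* if

$$|H-s_t|\le\delta s_t,\qquad |\ell-\lambda_t|\le d^{-0.6}s_t/\lambda_t .$$

Let $\mathbb E_t$ denote expectation conditional on regularity. For all models of generation $t$, define

$$\lambda_{t+1}=\frac{\mathbb E_tp}{\mathbb E_t\ell},\qquad z=p-\lambda_{t+1}\ell,\qquad \Phi=\frac{z^2}{Y},\qquad s_{t+1}=1+d\,\mathbb E_t\Phi .$$

In particular, $\mathbb E_tz=0$. Put

$$h_t=\frac{s_t}{\lambda_t^2},\qquad \psi=\frac{h_t\ell^2}{Y},\qquad X=\frac{\sqrt d\,z}{s_t},\qquad V_t=\mathbb E_tX^2,\qquad \mathcal K_t=\mathbb E_tX^4-3V_t^2 .$$

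Let $g(s)=b+\big(a+2(s-1)^2\big)/s^2$, so that $f(s)=1+sg(s)$.

To control irregular models, take $k=\log^2d$ and use one of two weights:

$$L=\big[(1+d\Phi)e^{\Phi}\big]^k\quad\text{(exponential)},\qquad L=\big(1+d\Phi/s_t+\psi\big)^k\quad\text{(polynomial)}.$$

We use the exponential weight for Theorem 3.2(1) and the polynomial weight otherwise. Let $\mathcal E_t=\mathbb E[L;\ \text{irregular}]$. Since $L\ge1$, this bounds the probability of irregularity. With $\bar h=\max\{1/P_0,\,4+a+b\}$, the induction hypothesis is

$$h_t\le\bar h,\qquad |V_t-g(s_t)|\le\tfrac14,\qquad |\mathcal K_t|\le1,\qquad \mathcal E_t\le e^{-d^{1/25}}. \tag{$I_t$}$$

By (4), all models of generation 1 are regular and $X=\zeta+\eta-\mathbb E(\zeta+\eta)$. Hence $\mathcal E_1=0$, $V_1=g(1)+o(1)$ and $\mathcal K_1=o(1)$, so $(I_1)$ holds.

We record some facts that need only $h_t\le\bar h$ and a positive probability of regularity. Write $\lambda_{t+1}=\lambda_t+\hat s_t/\lambda_t$. Regular models have $p=\lambda_t^2+H+O(d^{-0.6}s_t)$. Thus

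$$\hat s_t=\mathbb E_tH+O(d^{-0.6}s_t)=s_t(1+O(\delta)),$$

and regular models satisfy

$$z=H-\mathbb E_tH+O(d^{-0.6}s_t),\qquad \ell=\lambda_t(1+O(\delta)),\qquad Y=s_t(1+O(\delta)). \tag{5}$$

Every model, regular or not, satisfies the identity

$$z=H-\hat s_t+(\ell-\lambda_t)(\ell-\hat s_t/\lambda_t). \tag{6}$$

Now assume $(I_t)$. Drop the index $t$ and mark generation $t+1$ by primes. By (5),

$$s'=1+sV(1+O(\delta)). \tag{7}$$

Since $f(s)/s\ge7/8$ and $g\le2+a+b$, we get $1/2\le s'/s\le4+a+b$. Also $\lambda\le\lambda'\le C\lambda$ and $\lambda'^2\ge4\hat s\ge s$. Hence $h'\le\bar h$ and $h'\le Ch$.

### Step 2: At most one irregular teacher

For a student of generation $t+1$, set

$$D=\ell'-\lambda',\qquad \widetilde\Phi_i=\frac{z_i^2}{\widetilde Y_i},\qquad B=\sum_i\frac{\ell_iz_i}{\widetilde Y_i},\qquad W=\sum_i\frac{\ell_i^2}{\widetilde Y_i}.$$

Lemma A.1 gives $w_i=(z_i-D\ell_i)/\widetilde Y_i$ and $\ell'=B-DW$. Therefore

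$$D=\frac{B-\lambda'}{1+W},\qquad H'=\tau+\sum_i\widetilde\Phi_i-\frac{B^2}{W}+\frac{\ell'^2}{W}. \tag{8}$$

Let $R$ be the set of regular teachers, and suppose $|R|\ge d-1$. Label the irregular teacher by $\star$, and set $\Phi_\star=\widetilde\Phi_\star=0$ if there is none. Call $R$ *typical* if

$$\Big|\sum_R\Phi_i-(s'-1)\Big|\le d^{-0.47}s,\qquad \Big|\sum_Rz_i\Big|\le d^{0.1}s .$$

Given $R$, its members are i.i.d. By (5) and $(I_t)$, they satisfy

$$|z_i|\le C\delta s,\qquad \Phi_i\le C\delta^2s,\qquad \mathbb E_tz^2\le Cs^2/d,\qquad \mathbb E_t\Phi^2\le Cs^2/d^2 .$$

Bernstein's inequality then gives

$$\mathbb P(\text{not typical}\mid R)\le4e^{-cd^{0.06}}\le e^{-2d^{1/20}}. \tag{9}$$

Assume that $R$ is typical. By (4),

$$\tau+\sum_R\widetilde\Phi_i=s'+\frac{\zeta+s'\eta}{\sqrt d}+\Big[\sum_R\Phi_i-(s'-1)\Big]+O(d^{-0.9}s)=s'+o(\delta s). \tag{10}$$

Let $B_R,W_R$ be the sums restricted to $R$. By (5) and $d\delta^2=d^{0.1}$,

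$$W_R=(1+O(\delta))\,d\lambda^2/s,\qquad |B_R|\le Cd^{0.1}\lambda .$$

Cauchy–Schwarz gives $B^2/W\le B_R^2/W_R+\widetilde\Phi_\star\le Cd^{-0.8}s+\widetilde\Phi_\star$. Together with $W\ge W_R$ and (8), this yields

$$|D|\le\frac{Cs}{\lambda}\Big(d^{-0.9}+\sqrt{\frac{\Phi_\star}{sd}}\Big),\qquad \frac{\ell'^2}{W}\le\frac{C(s+\Phi_\star)}{d}, \tag{11}$$

and hence

$$-o(\delta s)\le H'-s'\le o(\delta s)+(1+o(1))\Phi_\star . \tag{12}$$

In particular, **if $R$ is typical and $\Phi_\star\le\delta s'/2$, the student is regular.** Regularity thus has positive probability in generation $t+1$, so (5) and (6) apply there too.

### Step 3: Evolution of the moments

Suppose all teachers are regular and $R$ is typical. By (8), (10) and (11),

$$\frac{\sqrt d\,(H'-s')}{s'}=X^*+O(d^{-0.3}),\qquad X^*=\frac{\zeta}{s'}+\eta+\frac{s}{s'}G, \tag{13}$$

where $G=(\sqrt d/s)\sum_{i=1}^d(\Phi_i-\mathbb E_t\Phi)$.

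Define $G$ on the whole probability space by replacing each irregular teacher with an independent draw from the regular conditional law. Then $G$ is independent of $(\zeta,\eta)$. It is a normalized sum of $d$ i.i.d. centered variables bounded by $Cd^{0.1}$. Since $d\Phi/s=X^2(1+O(\delta))$ for regular models,

$$\mathbb EG^2=2V^2+\mathcal K+o(1),\qquad \mathbb EG^4=3(\mathbb EG^2)^2+O(d^{-0.6}).$$

Assumption 2.2(b) and (7) now give

$$\mathbb EX^*=o(1),\qquad \mathbb EX^{*2}=g(s')+O(|\mathcal K|)+o(1),\qquad \mathbb EX^{*4}=3(\mathbb EX^{*2})^2+o(1).$$

Outside an event of probability at most $d\mathcal E+e^{-2d^{1/20}}$, the student is regular and (13) holds. Moreover $|X^*|\le d$, and the left side of (13) is at most $d$ in absolute value for regular students. So its first four moments under $\mathbb E_{t+1}$ equal those of $X^*$ up to $o(1)$. By (5), the same is true of $X'$. We conclude that

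$$\mathcal K'=o(1),\qquad V'=g(s')+O(|\mathcal K|)+o(1). \tag{14}$$

The first error bound uses only $(I_t)$, so errors do not accumulate over generations.

### Step 4: The influence of irregular teachers

Whenever the exponential weight is used, assume in this step that $s,s'\le2$. Step 5 will verify this. By Lemma A.1,

$$z'=\sum_iw_iz_i+\tau-\hat s'\ell'/\lambda'. \tag{15}$$

With $\theta=z'/Y'$, we have $\Phi'=2\theta z'-\theta^2Y'$, that is,

$$\Phi'=\sum_i\big(2\theta w_iz_i-\theta^2w_i^2Y_i\big)+\big(2\theta\tau-\theta^2\rho\tau^2\big)-2\theta\hat s'\ell'/\lambda'. \tag{16}$$

The $i$-th summand is at most $\Phi_i$, and the middle bracket is at most $1/\rho=1+o(1)$.

**(a) A bound valid for all teachers.** We claim that

$$L'\le\Xi\prod_{i\notin R}L_i,\qquad \mathbb E[\Xi^2\mid R]\le A^2,\qquad A=d^{4k}, \tag{17}$$

where $\Xi$ depends only on the regular teachers.

*Exponential weight.* If $\theta\ge0$, then (16) gives $\Phi'\le\sum_i\Phi_i+C$. If $\theta<0$, then $\ell'^2<p'<\lambda_{t+2}\ell'$, so $\hat s'\ell'/\lambda'\le C$. Maximizing the last two terms of (16) over $\theta$ gives the same bound. We may thus take $\Xi=d^{3k}\exp(k\sum_R\Phi_i)$. Since $2k\Phi_i\le1$ on $R$,

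$$\mathbb E\Big[\exp\Big(2k\sum_R\Phi_i\Big)\,\Big|\,R\Big]\le\exp(4kd\,\mathbb E_t\Phi)\le e^{4k}.$$

*Polynomial weight.* Cauchy–Schwarz gives $\ell'^2/Y'\le\sum_i\ell_i^2/Y_i$, so $\psi'\le C\sum_i\psi_i$. Applied to (15), it gives

$$\Phi'\le2\Big(\sum_i\Phi_i+1/\rho\Big)+Cs'\psi'.$$

Regular teachers have $\psi_i\le2$ and $\Phi_i\le s$. Hence $\Xi=d^{3k}$ works.

**(b) Contraction with one irregular teacher.** Suppose $|R|=d-1$, $R$ is typical and $\Phi_\star>\delta s'/2$. By (12), $H'\ge s'/2$. The triangle inequality gives

$$|D|\sqrt{W_R}\le\Big(\sum_Rw_i^2\widetilde Y_i\Big)^{1/2}+\Big(\sum_R\widetilde\Phi_i\Big)^{1/2}\le C\sqrt{H'}. \tag{18}$$

Thus $\lambda|D|\le CH'/\sqrt d$ and $D^2\le CH'/d$. By (6) and (4),

$$z'=H'-s'+O(\delta H'),\qquad Y'=(1+o(1))H',\qquad \psi'\le C. \tag{19}$$

Write $H'=s'(1+x)$ and $y=\Phi_\star/s'>\delta/2$. Then (12) says $-o(\delta)\le x\le(1+o(1))y$, and (19) gives

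$$\frac{\Phi'}{s'}\le(1+o(1))\Big[\frac{x^2}{1+x}+C\delta|x|+C\delta^2(1+x)\Big]\le\frac{y^2}{1+y}+o(y).$$

Equivalently,

$$\Phi'\le\Phi_\star\Big(\frac{\Phi_\star}{s'+\Phi_\star}+o(1)\Big). \tag{20}$$

Call the step from $t$ to $t+1$ *contracting* if the weight is exponential, or if it is polynomial and $s'\ge3s/2$. We claim that in a contracting step,

$$L'\le e^{-ck}L_\star . \tag{21}$$

For the polynomial weight, this follows from (20), $\psi'\le C$ and $d\Phi_\star/s\ge d\delta/2\to\infty$.

For the exponential weight, $d\Phi_\star\ge1$, so it suffices to show $\Phi'\le\Phi_\star-c\min\{\Phi_\star,1\}$. If $\Phi_\star\le100$, this follows from (20). If $\Phi_\star>100$ and $H'\le40$, then (19) gives $\Phi'\le41$. Finally, if $H'>40$, then $\theta=1-s'/H'+o(1)\ge0.9$, and there are two cases.

- If $\ell'\ge0.9\lambda'$, then (16) and typicality give
$$\Phi'\le\Phi_\star+(s'-1)+1-1.62s'+o(1)\le\Phi_\star-\tfrac12 .$$

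- If $\ell'<0.9\lambda'$, then $|D|\ge\lambda/10$. Since $\lambda^2\ge P_0$, the first inequality in (18) shows that $J=(\sum_Rw_i^2Y_i)^{1/2}\ge c\sqrt d$. The regular summands of (16) then total at most $C\theta J-\theta^2J^2\le-cd$. The last term of (16) is negative, so $\Phi'\le\Phi_\star-1$.

This proves (21).

### Step 5: Closing the induction

We split $\mathcal E'$ according to the number of irregular teachers. We use independence, (17), and Cauchy–Schwarz on the event in (9).

- With none, the student can be irregular only if $R$ is not typical. The contribution is at most $Ae^{-d^{1/20}}$.
- With one, the contribution is at most $dA\mathcal E$. In a contracting step, Step 2 and (21) improve this to $d\mathcal E\big(e^{-ck}+Ae^{-d^{1/20}}\big)=o(\mathcal E)$.
- With two or more, the contribution is at most $A\sum_{j\ge2}(d\mathcal E)^j=o(\mathcal E)$, because $\log A=4\log^3d$.

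Therefore

$$\mathcal E_{t+1}\le Ae^{-d^{1/20}}+\begin{cases}\mathcal E_t/2&\text{in a contracting step},\\ 2dA\,\mathcal E_t&\text{otherwise}.\end{cases} \tag{22}$$

Suppose $(I_j)$ holds for all $j\le t$. By (14), $\mathcal K_j=o(1)$ and $V_j=g(s_j)+o(1)$ for all $j\le t+1$. Then (7) gives

$$s_{j+1}=f(s_j)+o(s_j),\qquad j\le t+1, \tag{23}$$

so Lemma A.2 applies to this initial segment.

In the subcritical case, the lemma gives $s_j\le2$, as Step 4 required, and all steps are contracting. In the supercritical case, at most $T_0$ steps are not contracting, where $T_0$ does not depend on $d$. For Theorem 3.1, take $T_0$ to be the fixed number of generations. In each case, (22) and $\mathcal E_1=0$ give

$$\mathcal E_{t+1}\le2A(4dA)^{T_0}e^{-d^{1/20}}\le e^{-d^{1/25}}$$

for all $d$ beyond a threshold independent of the induction index. Step 1 showed $h_{t+1}\le\bar h$. This proves $(I_{t+1})$.

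### Step 6: The gain

With probability at least $1-e^{-d^{1/25}}$, a model of generation $t$ is regular. In that event,

$$P_t=(1+o(1))(\lambda_t^2+s_t),\qquad\text{where}\quad \lambda_{t+1}^2=\lambda_t^2+2\hat s_t+\hat s_t^2/\lambda_t^2 .$$

For fixed $t$, (23) gives $(s_t,\lambda_t^2)\to(\bar s_t,\bar q_t)$. This proves Theorem 3.1.

In the subcritical case, $\lambda_t^2\ge P_0+t-1$, so the terms $\hat s_j^2/\lambda_j^2$ sum to $O(1+\log t)$. Thus $\lambda_t^2=2\sum_{j<t}\hat s_j+O(1+\log t)$, and Lemma A.2(1) gives Theorem 3.2(1).

In the supercritical case, $h_j\le\bar h$ and geometric growth give $\lambda_t^2\le P_0+C\sum_{j<t}s_j\le Cs_t$. Hence $cs_t\le P_t\le Cs_t$, and Lemma A.2(2) gives Theorem 3.2(2). ∎

## A.3. Proof of Theorem 4.1

Here all coefficient vectors are normalized by $m=1$. We have $\kappa^{-1}\le\tau_v\le\kappa$ and $\kappa^{-2}Y\le T_v\le\kappa^2Y$.

A student's vector is $\mathbf c=\mu\mathbf c^\circ+(1-\mu)\mathbf 1_v$, where $\mu\ge0$ and $\mathbf c^\circ$ is a convex combination of its teachers' vectors. With $\omega=Q_v(\mathbf c^\circ)$,

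$$Q_v(\mathbf c)=\mu^2\omega+(1-\mu)^2/\tau_v .$$

At the optimum, $\mathbf c^\circ$ minimizes $\omega$, $\mu=1/(1+\tau_v\omega)$, and $Q_v(\mathbf c)\le\omega$. Since $\omega\ge\ell(\mathbf c^\circ)^2$,

$$\ell(\mathbf c)^{-2}=(1+\tau_v\omega)^2\,\ell(\mathbf c^\circ)^{-2}\ge\ell(\mathbf c^\circ)^{-2}+2/\kappa . \tag{24}$$

The number $\ell(\mathbf c^\circ)$ lies between the smallest and largest of the teachers' values, which are positive. By induction, $\ell^2\le\kappa/(2t)$ throughout generation $t$.

Let $\omega_t$ be the supremum of $\omega$ in generation $t$ over all admissible covariances, so that $\omega_1=1/P_0$. Models of generation $t$ have $Y\le\kappa^2\omega_t$. Comparing with equal weights gives

$$\omega_{t+1}\le\frac{\kappa}{2t}+\frac{\kappa^4}{d}\,\omega_t,\qquad\text{so}\qquad \limsup_{t\to\infty}t\,\omega_t\le\frac{\kappa}{2(1-\kappa^4/d)}.$$

The equality in (24) now yields $P_t\le\kappa\ell^{-2}\le\kappa P_0\exp\big(2\kappa\sum_{j\le t}\omega_j\big)$. Taking logarithms finishes the proof. ∎

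## A.4. Proof of Theorem 5.1

In this section $O(\cdot)$ refers to $t\to\infty$. For proportional covariances, every $Q_v$ equals the same squared Hilbert norm $|\mathbf c|^2=\ell(\mathbf c)^2+Y(\mathbf c)$, and $p_{t,k}=\tau_kP_{t,k}$.

The maximizer $\mathbf c^*$ of $2m-|\cdot|^2$ on a subspace represents the functional $m$ there. So if that subspace contains a vector $\mathbf c$ with $m(\mathbf c)=|\mathbf c|^2$, then

$$\langle\mathbf c^*-\mathbf c,\mathbf c\rangle=0,\qquad |\mathbf c^*-\mathbf c|^2=|\mathbf c^*|^2-|\mathbf c|^2. \tag{25}$$

Let $\mathbf c_t^*=\sum_kw_{t,k}\mathbf c_{t,k}$ be the maximizer on the span of generation $t$, with value $p_t^*\ge\max_kp_{t,k}$, and put $p_0^*=P_0$. Each $\mathbf c_{t,k}$ is a vector in the span of generation $t-1$ plus the orthogonal vector $\tau_k\mathbf 1_{t,k}$. Hence

$$p_t^*\le p_{t-1}^*+\sum_k\tau_k-\sum_k\tau_k(1-w_{t,k})^2. \tag{26}$$

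Summing gives $p_t^*=O(t)$ and $\sum_{j\le t}\|\mathbf w_j\|^2=O(t)$. Put $\nu_t=\sum_kw_{t,k}$. By Cauchy–Schwarz, the last sum in (26) is at least $(K-\nu_t)^2/\sum_k\tau_k^{-1}$. Therefore

$$p_t^*-p_{t-1}^*\le\Gamma+C|\nu_t-1|. \tag{27}$$

It remains to bound $|\nu_t-1|$. Let $\bar p_t=\max_kp_{t,k}$ and $D_t=\max_k|\mathbf c_{t,k}-\mathbf c_{t,1}|^2$. From a teacher to its student, $p$ increases by at least $\min_k\tau_k$. Thus $p_{t,1}\ge ct$, and connectivity gives $p_{t-r,1}\ge\bar p_{t-2r}$.

Apply (25) along paths of length $r$ starting from model $(t-r,1)$. This gives $D_t\le4r(\bar p_t-\bar p_{t-2r})$ for $t>2r$, and hence $\sum_{j\le t}D_j=O(t)$. By (25), the vector

$$\mathbf c_t^*-\mathbf c_{t,1}=(\nu_t-1)\mathbf c_{t,1}+\sum_kw_{t,k}(\mathbf c_{t,k}-\mathbf c_{t,1})$$

is orthogonal to $\mathbf c_{t,1}$. Consequently

$$|\nu_t-1|\le\|\mathbf w_t\|\sqrt{KD_t/p_{t,1}}\le C\big(\|\mathbf w_t\|^2+D_t\big)/\sqrt t .$$

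Summation by parts gives $\sum_{j\le t}|\nu_j-1|=O(\sqrt t)$. With (27), this proves the upper bound.

If every student uses all teachers, then $\mathbf c_{t,k}=\mathbf c_{t-1}^*+\tau_k\mathbf 1_{t,k}$ and $p_{t,k}=p^*_{t-1}+\tau_k$. The weights

$$w_k=1-\frac{K-1}{\tau_k\sum_j\tau_j^{-1}}$$

sum to one. Evaluating $2m-|\cdot|^2$ at $\sum_kw_k\mathbf c_{t,k}$ gives $p_t^*\ge p_{t-1}^*+\Gamma$, which is the matching lower bound. ∎
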